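# Beyond Polynomial Rates for Projection-Free Optimization in Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank–Wolfe (FW) algorithm stores a constant number of vectors, and recent lower bounds show that its polynomial rates on curved sets persist when the number $T$ of iterations far exceeds the dimension $d$. Standard cutting-plane methods converge linearly in this regime, but they store order $d^2$ numbers. We show that small memory does not force a polynomial rate. Let $L=\log(d/\varepsilon)$. For any compact convex subset of the unit ball and any convex $1$-Lipschitz objective on that ball, a randomized algorithm with $O(dL)$ bits finds an $\varepsilon$-feasible, $\varepsilon$-optimal point using $2^{O(\sqrt{L\log(dL)})}$ linear minimizations and function values. Hence, for every $a$, accuracy $T^{-a}$ is attainable once $T$ exceeds a polynomial in $d$ whose degree depends on $a$. The same bound holds for Lipschitz convex minimization over the ball from function values alone. At high accuracy, the subgradient method is therefore not Pareto-optimal in memory and oracle calls for this problem, in contrast to the feasibility problem. The proof encodes an ellipsoid in $O(d)$ numbers and recovers its matrix from the oracle on demand. The constants are far too large for practical use.

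## 1 Introduction

Projection-free methods, of which the FW algorithm (Frank and Wolfe, 1956) is the prototype, address the problem
$$\min_{x\in\mathcal C} f(x)$$
when the compact convex set $\mathcal C\subseteq\mathbb R^d$ is available only through a Linear Minimization Oracle (LMO).

For smooth, strongly convex objectives on $p$-uniformly convex sets, FW converges at the rate $O(T^{-p/(p-1)})$ (Kerdreux et al., 2021). Halbey et al. (2026b) proved that this rate is attained in the plane for every $p\ge3$, under exact line search or short steps. Their bound remains valid for $T\gg d$, but it concerns one algorithm. Oracle lower bounds concern all algorithms, but they need $d\gtrsim T$ (Grimmer and Liu, 2026; Pokutta, 2026).

One would like a lower bound with both properties. Some restriction is necessary, because cutting-plane methods converge linearly with an LMO (Halbey et al., 2027). Memory is the natural candidate: those methods maintain an ellipsoid or an archive of oracle answers, whereas FW maintains one point. For the related feasibility problem, near-linear memory is known to force a polynomial rate (Blanchard, 2024).

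We show that it does not do so for optimization. With as many bits as a constant number of vectors, every polynomial rate can be beaten after $\operatorname{poly}(d)$ calls, without any curvature assumption.

The slow trajectory of Halbey et al. (2026b) suggests the mechanism. Their analysis rescales the two coordinates by different factors, and along the trajectory the oracle reveals the transverse direction again at every step. An algorithm that carries out such a rescaling need not store directions that the oracle will repeat. We prove that, for any Lipschitz convex function, gradients near one suitably chosen point determine a rescaling that gains many digits of accuracy at once.

**Contributions.**

- We minimize any convex $1$-Lipschitz function on the unit ball to accuracy $\varepsilon$ by a randomized algorithm with $O(dL)$ bits and $2^{O(\sqrt{L\log(dL)})}$ approximate function values (Theorem 5). For $\varepsilon\le1/d$ this memory is optimal up to a constant factor.
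- We obtain the same bounds over any compact convex subset of the ball given by an LMO (Theorem 6). The objective may be evaluated anywhere in the ball. The output is $\varepsilon$-feasible, and it can be made feasible if an inscribed ball is known.
- We deduce that no lower bound $\Omega(T^{-a})$ holds for all randomized linear-memory methods in this model once $T$ exceeds a polynomial in $d$ (Corollary 7).

**Related work.** Table 1 compares memory and oracle calls.

*Upper bounds.* FW has rate $O(1/T)$ for smooth objectives (Jaggi, 2013), and $O(1/T^2)$ when the set and the objective are also strongly convex (Garber and Hazan, 2015). Pokutta (2026) identifies $T^{-(p+2)/(p-1)}$ as the optimal dimension-free rate for smooth, strongly convex objectives on $p$-uniformly convex sets. Halbey et al. (2027) need only $O(d^2L)$ calls, with at least quadratic storage.

Woodworth and Srebro (2019) asked for the trade-off between memory and oracle calls in Lipschitz convex minimization. The closest earlier upper bound is the recursive cutting-plane method of Blanchard et al. (2023), which makes $O(L)^d$ calls when restricted to $O(dL)$ bits. To our knowledge, no earlier algorithm with $d^{2-\Omega(1)}L$ bits achieves $\operatorname{poly}(d)\,\varepsilon^{-\alpha}$ calls for arbitrarily small $\alpha>0$.

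*Lower bounds.* Halbey et al. (2026a,b) construct slow FW trajectories in the plane. Marsden et al. (2022) and Chen and Peng (2023) show that limited memory forces a superlinear number of first-order calls, but their bounds are polynomial in $d$.

Blanchard (2024) considers finding a point of a set that contains a ball of radius $\varepsilon\ge e^{-d^{o(1)}}$, given a separation oracle. For $\delta\in[0,1/4]$, randomized algorithms with fewer than $d^{1+\delta}$ bits then need $d^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$ calls.

*Adjacent settings.* We use several existing tools:

- barycentric spanners (Awerbuch and Kleinberg, 2008);
- finite differences at random points (Lee et al., 2018);
- the radial transformation (Renegar, 2016; Grimmer, 2018);
- pairwise independent sampling (Chor and Goldreich, 1989);
- randomly shifted rounding to make a recursive computation reproducible (Saks and Zhou, 1999).

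Our noisy proximal iteration is a proximal Langevin scheme as in Bernton (2018), though we need no mixing result. Modular arithmetic for linear-space linear algebra also appears in Liu et al. (2025).

**Table 1.** Memory and calls for accuracy $\varepsilon$ on normalized instances. The FW row assumes a smooth objective.

| Work | Oracle | Memory | Calls |
|---|---|---|---|
| FW (Jaggi, 2013) | LMO, gradient | $O(d)$ numbers | $O(1/\varepsilon)$ |
| Halbey et al. (2027) | LMO, first-order | $\Omega(d^2)$ numbers | $O(d^2L)$ |
| Theorem 6 | LMO, value | $O(dL)$ bits | $2^{O(\sqrt{L\log(dL)})}$ |
| Subgradient method | first-order | $O(dL)$ bits | $O(1/\varepsilon^2)$ |
| Blanchard et al. (2023) | first-order | $O(dL)$ bits | $O(L)^d$ |
| Theorem 5 | value | $O(dL)$ bits | $2^{O(\sqrt{L\log(dL)})}$ |

**Preliminaries.** Unless marked otherwise, norms are Euclidean or operator norms. We write $B$ for the closed unit ball and take logarithms in base two. Throughout, $d\ge2$, $0<\varepsilon\le1/2$, and
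$$L=\log(d/\varepsilon),\qquad \ell=\log(dL)\le 2L.$$
Constants in $O(\cdot)$ are absolute. Given $y$, an LMO returns any minimizer of $\langle y,\cdot\rangle$ over $\mathcal C$. The memory model follows Woodworth and Srebro (2019).

**Definition 1 (Memory).** An algorithm *uses $S$ bits* if all that it retains from one oracle call to the next is a binary string of length at most $S$. It knows $d$ and $\varepsilon$ and may draw fresh random bits. Random bits that it reuses count toward $S$.

**Definition 2 (Approximate values).** A *$\delta$-evaluation* of $F$ at $u$ is a number within $\delta$ of $F(u)$. A *weak $\delta$-evaluation* is a number within $\delta$ of $\min\{F(u'),3\}$ for some $u'$ with $\|u'-u\|\le\delta$. The errors are arbitrary and may change when a call is repeated.

## 2 Upper bound for function evaluations

The algorithm works in stages. Each stage divides the optimality gap by a large number $n$ and then changes coordinates so that the next stage faces a problem of the same form. Finding the change of coordinates costs $n^{O(1)}$ evaluations. Applying it later costs only $(d\log n)^{O(1)}$ evaluations, and only this second cost compounds over the stages.

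Let $n\ge\max\{d,n_0\}$ be a power of two, where $n_0$ is a sufficiently large absolute constant. Call an event *likely* if it has probability $1-O(1/n)$. Call a vector *short* if its coordinates are fixed-point numbers with $O(\log n)$ bits. We set
$$\rho=n^{23},\qquad \mu=n^{-48},\qquad \tau=n^{-56},\qquad N=n^{225},\qquad R=n^{305}.$$
These exponents are not optimized.

### 2.1 Construction of the stored ellipsoid

Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz. For a standard Gaussian vector $w$, define the smoothed function and its proximal map by
$$\psi(p)=\mathbb E\,\phi(p+w),\qquad \Pi(p)=\operatorname*{argmin}_{x}\Big\{\psi(x)+\frac{\|x-p\|^2}{2\rho^2}\Big\}.$$
Algorithm 1 is stated in exact arithmetic. Its finite-precision implementation, like all proofs, is in Appendix A.

> **Algorithm 1: Finding an ellipsoid with a short description**
>
> 1. Draw $t$ uniformly from $\{0,\dots,R^2/\rho^2-1\}$. Set $x_0=0$ and $x_{k+1}=\Pi(x_k+\rho\xi_k)$ for $k=0,\dots,t$, with independent standard Gaussians $\xi_k$.
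> 2. Let $y=x_t$. The *anchor* is $x=x_{t+1}$ and the *center* is $c=\mathbb E_\xi\,\Pi(y+\rho\xi)$.
> 3. Independently of the above, draw pairwise independent standard Gaussians $w_1,\dots,w_N$. Let $\hat g_j$ approximate $g_j=\nabla\phi(x+w_j)$ within $\tau$.
> 4. From the candidates $\hat g_1,\dots,\hat g_N,\tau e_1,\dots,\tau e_d$, select the $d$ rows of a matrix $A$ so that every candidate is a linear combination of these rows with coefficients in $[-2,2]$.
> 5. Return $c$ and $M=\mu A^{-1}$.

The matrix $M$ is never written down. We keep the anchor, the seed that generates the $w_j$, a rounding offset, and the $d$ indices selected in Step 4.

Two facts make the ellipsoid $c+MB$ useful. First, the gradients near the anchor miss no steep direction: if $v$ is almost orthogonal to all of them, then $\phi$ stays small for a long distance from $c$ in direction $v$ (Lemma 9). At an arbitrary point this would fail, for instance inside a small region on which $\phi$ is constant. It holds at the anchor because the proximal map sends a random point to a place where the smoothed function is curved.

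Second, these gradients are almost orthogonal to the displacement from $c$ to a distant near-minimizer (Lemma 8). The ellipsoid is therefore long in the direction in which we still have to travel.

**Proposition 3.** *There is an absolute constant $K$ with the following property. Let $\phi$ be convex and $1$-Lipschitz, with $|\phi(0)|\le R$ and a minimizer in $RB$. Fix $z\in RB$, unknown to the algorithm, with $\phi(z)\le\min\phi+4n^3$.*

*Using $O(d\log n)$ bits and $n^{O(1)}$ many $n^{-K}$-evaluations at short vectors, one can compute a short vector $\tilde c$ and a record of $O(d\log n)$ bits. It is likely that the record describes an invertible matrix $M$ such that:*

1. *$\phi(\tilde c+Mu)\le\min\phi+n^3$ for all $u\in B$.*
2. *$\|M^{-1}(z-\tilde c)\|\le n^{-5}R$, and $\|M\|,\|M^{-1}\|\le n^{49}$.*
3. *Any entry of $M$ can be recovered exactly from the record, as a quotient of $O(d\log n)$-bit integers. This takes $O(d\log n)$ bits and $(d\log n)^{O(1)}$ further such evaluations, whatever their errors.*

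### 2.2 Establishing the upper bound

After a change of coordinates the objective is bounded on the unit ball, but it may be very steep outside. We therefore use the following invariant. A convex function $F:\mathbb R^d\to\mathbb R$ is *normalized* if
$$F(0)=0,\qquad F\le\min F+1\ \text{ on }B,\qquad F\text{ has a minimizer in }n^{300}B. \tag{1}$$
The radial transformation turns such a function into a $1$-Lipschitz one whose sublevel sets are dilates of those of $F$. Applying Proposition 3 to it gives one stage.

**Proposition 4.** *Let $F$ be normalized. Using $O(d\log n)$ bits and $n^{O(1)}$ weak $n^{-K'}$-evaluations at short vectors, where $K'$ is an absolute constant, one can compute a record of $O(d\log n)$ bits. It is likely that the record describes an invertible affine map $S$ such that*
$$u\mapsto n\big(F(Su)-F(S0)\big)$$
*is normalized, and such that $\|S0\|$ and the Lipschitz constants of $S$ and $S^{-1}$ are at most $n^{O(1)}$. On this event, each coefficient of $S$ can be recovered exactly with $O(d\log n)$ bits and $(d\log n)^{O(1)}$ further such evaluations.*

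We need $m\approx\log(1/\varepsilon)/\log n$ stages. An evaluation in the last stage passes through all earlier maps, so the total cost is $n^{O(1)}(d\log n)^{O(m)}$. The choice $\log n\approx\sqrt{L\ell}$ balances the two factors.

**Theorem 5.** *There are an absolute constant $K_0$ and a randomized algorithm using $O(dL)$ bits with the following property. For every convex $1$-Lipschitz $f:B\to[-1,1]$, it makes at most*
$$2^{O(\sqrt{L\ell})}$$
*many $(\varepsilon/d)^{K_0}$-evaluations of $f$. With probability at least $1-\varepsilon$, it returns $x\in B$ with $f(x)\le\min_Bf+\varepsilon$.*

For every fixed $\alpha\in(0,1]$, the number of calls is at most $d^{O(1/\alpha)}\varepsilon^{-\alpha}$ times a constant depending on $\alpha$. The memory is optimal for $\varepsilon\le1/d$, since specifying an $\varepsilon$-minimizer of $\|x-x^*\|/2$ already takes $\Omega(d\log(1/\varepsilon))$ bits.

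Theorem 5 improves on the subgradient method, with the same order of memory, once $\varepsilon\le d^{-C}$ for an absolute constant $C$. It improves on the $O(L)^d$ bound of Blanchard et al. (2023) for all $\varepsilon\in[2^{-d},1/d]$ when $d$ is large. Their bound remains better when $d$ is fixed and $\varepsilon\to0$.

The theorem also separates optimization from feasibility. For $\varepsilon=2^{-\log^3d}$ and $O(d\log^3d)$ bits, optimization takes $2^{O(\log^2d)}$ calls, whereas feasibility takes $2^{(2-o(1))\log^3d}$ calls by Blanchard (2024). Our method does not apply to feasibility because it needs reproducible answers. A separation oracle may answer a repeated query with a different hyperplane, while a function value is determined by the query.

## 3 Extension to linear minimization oracles

One LMO call evaluates $h(y)=\min_{v\in\mathcal C}\langle y,v\rangle$, regardless of how ties are broken. The minimax theorem gives
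$$\operatorname{dist}(x,\mathcal C)=\max_{y\in B}\ \big\{h(y)-\langle y,x\rangle\big\}. \tag{2}$$
Theorem 5 therefore computes distances to $\mathcal C$. Since it tolerates evaluation errors, we can apply it a second time to the exact penalty $f+2\operatorname{dist}(\cdot,\mathcal C)$. The two memory bounds add and the two call bounds multiply.

**Theorem 6.** *There is a randomized algorithm using $O(dL)$ bits with the following property. For every nonempty compact convex $\mathcal C\subseteq B$ and every convex $1$-Lipschitz $f:B\to[-1,1]$, it makes at most $2^{O(\sqrt{L\ell})}$ LMO calls and evaluations of $f$. With probability at least $1-\varepsilon$, it returns $x\in B$ with*
$$\operatorname{dist}(x,\mathcal C)\le\varepsilon,\qquad f(x)\le\min_{\mathcal C}f+\varepsilon. \tag{3}$$
*If a ball $x^\circ+rB\subseteq\mathcal C$ is known, one can also ensure $x\in\mathcal C$, with $\varepsilon$ replaced by $r\varepsilon/3$ in the memory and call bounds.*

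**Corollary 7.** *For every $a\ge1$ there is a constant $C_a$ with the following property. For all $d\ge2$ and $T\ge d^{C_a}$, the guarantee (3) with $\varepsilon=T^{-a}$ is attained, with probability at least $1-T^{-a}$, using at most $T$ calls and $O(ad\log T)$ bits.*

After rescaling, this covers the projection problems on $\ell_p$ balls studied by Halbey et al. (2026b). Some polynomial threshold on $T$ is unavoidable, since the oracle lower bounds apply for $T\lesssim d$.

## 4 Conclusion

Polynomial lower bounds for FW hold for arbitrarily large $T$ in fixed dimension. We have shown that they do not extend to all randomized methods with comparable memory. Such methods can beat any given polynomial rate after polynomially many calls in $d$, on every convex body with a known inscribed ball of radius $1/\operatorname{poly}(d)$.

**Open questions.** We do not know whether $\operatorname{poly}(d,L)$ calls are possible with near-linear memory, or whether randomization can be removed. Unlike FW, our algorithm evaluates $f$ outside $\mathcal C$ and does not represent its output as a convex combination of LMO answers. It would be useful to recover these two properties, and to obtain exponents small enough for practice.

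## A Proofs

Until the end of the proof of Proposition 3, let $\phi$ and $z$ be as in that proposition, and let $x,y,c,w_j,g_j$ be the exact quantities of Algorithm 1. For the analysis we subtract a constant so that $\min\phi=0$. The gradients $g_j$ exist almost surely and have norm at most one.

The function $\psi$ is smooth, convex and $1$-Lipschitz. Jensen's inequality, the Lipschitz bound and Gaussian integration by parts give
$$\phi\le\psi\le\phi+\sqrt d,\qquad \nabla\psi(p)=\mathbb E\,\nabla\phi(p+w),\qquad \nabla^2\psi(p)=\mathbb E\big[w\,\nabla\phi(p+w)^\top\big].$$
By Cauchy–Schwarz,
$$\|\nabla^2\psi(p)v\|^2\le\mathbb E\langle\nabla\phi(p+w),v\rangle^2\le\|v\|^2. \tag{4}$$
The map $\Pi=(I+\rho^2\nabla\psi)^{-1}$ is smooth and nonexpansive. Since $c=\mathbb E[x\mid y]$,
$$\mathbb E\big[\|x-c\|^2\mid y\big]\le\mathbb E\big[\|x-\Pi(y)\|^2\mid y\big]\le\rho^2d. \tag{5}$$

**Lemma 8.** *We have $\mathbb E\psi(x)\le2n$. Moreover, it is likely that*
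$$\|z-c\|\le n^2R\qquad\text{and}\qquad\max_j|\langle g_j,z-c\rangle|\le n^{250}.$$

*Proof.* Continue the chain for all $R^2/\rho^2$ steps, and let $D_k=\langle\nabla\psi(x_k),x_k-z\rangle$. The optimality condition for $\Pi$ reads
$$x_k+\rho\xi_k-z=x_{k+1}-z+\rho^2\nabla\psi(x_{k+1}).$$
Taking squared norms and expectations gives
$$\mathbb E\|x_{k+1}-z\|^2+2\rho^2\,\mathbb ED_{k+1}\le\mathbb E\|x_k-z\|^2+\rho^2d. \tag{6}$$
Summing over $k$ and using $\|z\|\le R$ yields $\mathbb ED_{t+1}\le(1+d)/2\le d$. The same holds with $z$ replaced by a minimizer of $\phi$ in $RB$. By convexity, $\mathbb E\psi(x)\le\sqrt d+d\le2n$.

For the given $z$ we have $D_k\ge-\psi(z)\ge-5n^3$. Hence (6) and Jensen's inequality give
$$\mathbb E\|c-z\|^2\le\mathbb E\|x-z\|^2\le R^2(1+d+10n^3)\le12n^3R^2.$$
Markov's inequality proves the first likely bound.

Next let $X=\langle g_j,x+w_j-z\rangle$. Convexity gives $X\ge-\phi(z)\ge-4n^3$. Since $w_j$ is independent of $x$, we also have $\mathbb EX\le\mathbb ED_{t+1}+\sqrt d\le2n$. Thus $\mathbb E|X|\le10n^3$, and by (5),
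$$\mathbb E|\langle g_j,z-c\rangle|\le\mathbb E|X|+\mathbb E\|w_j\|+\mathbb E\|x-c\|\le10n^3+(1+\rho)\sqrt d\le n^{24}.$$
The sum over $j$ has expectation at most $n^{249}$, and Markov's inequality applies again. ∎

**Lemma 9.** *Let $H=\nabla^2\psi(x)$. It is likely that every $v$ with $\|v\|\le n^{10}$ and $\|Hv\|\le\rho^{-2}$ satisfies $\phi(c+v)\le5n^2$.*

*Proof.* The Jacobian of $\Pi$ at $y+\rho\xi_t$ is $J=(I+\rho^2H)^{-1}$, and $0\prec J\preceq I$. Put $\bar J=\mathbb E[J\mid y]$ and $\bar\psi=\mathbb E[\psi(x)\mid y]$. Then $\mathbb E\operatorname{tr}(\bar J^{-1}J)=d$ and $\mathbb E\bar\psi\le2n$. By Markov's inequality it is likely that
$$J\preceq n^2\bar J\qquad\text{and}\qquad\bar\psi\le2n^2.$$
Fix such an outcome and any $v$ as in the statement.

We first express $v$ through $\bar J$. The vector $v-Jv=\rho^2JHv$ has norm at most one. Since $J^2\preceq J\preceq n^2\bar J$, we have $\|\bar J^{-1/2}J\|\le n$. Therefore $Jv=\bar J^{1/2}v'$ with $\|v'\|\le n^{11}$.

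Split $v'=v'_1+v'_2$ according to whether the eigenvalue of $\bar J$ is at most $n^{-22}$ or larger. Then $\|\bar J^{1/2}v'_1\|\le1$ and $\|\bar J^{-1/2}v'_2\|\le n^{22}=\rho/n$. With $\theta=\rho^{-1}\bar J^{-1/2}v_2'$ we obtain
$$\|v-\rho\bar J\theta\|\le2,\qquad\|\theta\|\le1/n. \tag{7}$$

We now show that $c+\rho\bar J\theta$ is close to an average of proximal points. Keep $y$ and $\theta$ fixed, let $\xi'$ be a new standard Gaussian, and put $x'=\Pi(y+\rho\xi')$. All remaining expectations are over $\xi'$. Gaussian integration by parts gives
$$\rho\bar J\theta=\mathbb E\big[(x'-c)\langle\xi',\theta\rangle\big].$$
Let $\chi$ be $\langle\xi',\theta\rangle$ clipped to $[-1,1]$. The weight $1+\chi$ lies in $[0,2]$ and has mean one. Because $\psi$ is convex and nonnegative, the point
$$p=\mathbb E[(1+\chi)x']=c+\mathbb E[(x'-c)\chi]$$
satisfies $\psi(p)\le2\bar\psi\le4n^2$.

The clipping error is at most $|\langle\xi',\theta\rangle|^{24}$, whose $L^2$ norm is $O(n^{-24})$. By (5) and Cauchy–Schwarz,
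$$\|c+\rho\bar J\theta-p\|\le\rho\sqrt d\cdot O(n^{-24})\le1.$$
Together with (7), this gives $\phi(c+v)\le\psi(p)+3\le5n^2$. ∎

**Lemma 10.** *Consider an integer matrix of order at most $d$ with entries bounded by $n^{O(1)}$. Its determinant can be computed with $O(d\log n)$ bits and $(d\log n)^{O(1)}$ requests for single entries.*

*Proof.* Call the matrix $A$, and fix a prime $q>d$. Applying $A$ repeatedly to each coordinate vector computes $\operatorname{tr}A^k \bmod q$ for all $k\le d$. This takes $O(d^4)$ requests and stores $O(d)$ residues. Newton's identities then give $\det A\bmod q$.

Since $|\det A|\le n^{O(d)}$, the first $O(d\log n)$ primes above $d$ determine the determinant, and each of them has $O(\log n)$ bits. Combine the residues one at a time by the Chinese remainder theorem. The running residue and modulus have $O(d\log n)$ bits. ∎

**Lemma 11.** *For a sufficiently large absolute constant $K$, one can compute a short vector $\tilde c$ and a string of $O(d\log n)$ bits, using $O(d\log n)$ bits and $n^{O(1)}$ many $n^{-K}$-evaluations at short vectors, such that the following is likely.*

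*We have $\|\tilde c-c\|\le1$, and there are vectors $\hat g_j\in(\tau/n)\mathbb Z^d$ with $\|\hat g_j-g_j\|\le\tau$ for all $j\le N$. Any specified coordinate of any $\hat g_j$ is recovered exactly from the string and two such evaluations, whatever their errors.*

*Proof.* We treat the four numerical ingredients in turn.

*Gaussians.* Represent each Gaussian coordinate as the normal quantile of a uniform variable, and draw only the first $b$ binary digits of that variable. Fix any constant $a$. A suitable $b=O(\log n)$ determines the coordinate within $n^{-a}$, and the coordinate has magnitude at most $n$, except with probability $n^{-a}$.

For $w_1,\dots,w_N$, take $2^b>N$ and identify the indices $j$ with distinct elements of the field $\mathbb F_{2^b}$. Use $\alpha_i+j\beta_i$ as the leading digits for coordinate $i$ of $w_j$, where $\alpha,\beta\in\mathbb F_{2^b}^d$ are independent and uniform. The remaining digits are independent and appear only in the analysis. The $w_j$ are then pairwise independent standard Gaussians. Their approximations $\tilde w_j$ are computed from $j$ and the $2db$-bit seed $(\alpha,\beta)$.

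*Finite differences.* Let $\Delta_\eta\phi(p)$ have coordinates $(\phi(p+\eta e_i)-\phi(p))/\eta$. By convexity these dominate the partial derivatives. Hence, for fixed $p$, (4) gives
$$\mathbb E\|\Delta_\eta\phi(p+w)-\nabla\phi(p+w)\|_1=\sum_i\big(\Delta_\eta\psi(p)-\nabla\psi(p)\big)_i\le d\eta/2. \tag{8}$$
By (8) and Chebyshev's inequality, a running average over $n^{O(1)}$ fresh samples estimates $\nabla\psi(p)$ with any prescribed inverse-polynomial error and failure probability. We choose $\eta$ and the sample size first, and the Gaussian and evaluation precisions afterwards.

*Anchor and center.* To compute $\Pi(p)$, iterate
$$p'\mapsto p'-\tfrac12\big(\nabla\psi(p')+\rho^{-2}(p'-p)\big)$$
from $p'=p$. By (4), this map is a contraction with factor $1-1/(2\rho^2)$. The initial distance to its fixed point $\Pi(p)$ is at most $\rho^2$, and an error $e$ per step adds at most $2\rho^2e$ to the final error. Thus $\Pi(p)$ is computable to any inverse-polynomial accuracy with $n^{O(1)}$ evaluations and $O(1)$ short vectors.

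Since $\Pi$ is nonexpansive, errors along the chain in Step 1 only add up. With a union bound over all gradient estimates, we obtain approximations $\tilde y$ and $\tilde x$ of $y$ and $x$ with any prescribed inverse-polynomial error. By (5) and Chebyshev's inequality, averaging $n^{O(1)}$ further proximal steps from $\tilde y$ gives $\tilde c$.

*Reproducible rounding.* Set $\eta=\tau/(n^2N)$, $\kappa=\tau/n$ and $\zeta=1/(n^2N)$. Choose the precisions above so that $\tilde x+\tilde w_j$ is within $\eta\tau/n$ of $x+w_j$ for every $j$. After $\tilde x$ and the seed are fixed, draw $\omega$ uniformly from the multiples of $\zeta$ in $[0,1)$. Define, coordinatewise and with the exact function $\phi$,
$$\hat g_j=\kappa\big\lfloor\kappa^{-1}\Delta_\eta\phi(\tilde x+\tilde w_j)+\omega\big\rfloor. \tag{9}$$
By (8) and a union bound, it is likely that $\|\Delta_\eta\phi(x+w_j)-g_j\|\le\tau/3$ for all $j$. Moving the base point adds an error of at most $2\sqrt d\,\tau/n$, and rounding adds at most $\sqrt d\,\tau/n$. Hence $\|\hat g_j-g_j\|\le\tau$.

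Each of the $Nd$ arguments of the floor in (9) lies within $\zeta$ of an integer with probability at most $3\zeta$. It is therefore likely that none does. On this event, evaluation errors of size at most $\zeta\kappa\eta/2$ cannot change (9). The required string is $(\tilde x,\alpha,\beta,\omega)$. ∎

**Proof of Proposition 3.** Assume the likely events of Lemmas 8, 9 and 11. If a run exceeds its memory or call budget, we stop it and declare failure.

Let $\Sigma=\mathbb E[g_1g_1^\top\mid x]$. Pairwise independence gives
$$\mathbb E\Big\|\frac1N\sum_jg_jg_j^\top-\Sigma\Big\|_F^2\le\frac1N.$$
Since $N\tau^4=n$, it is also likely that this Frobenius norm is at most $\tau^2$. By (4), we then have
$$\|Hv\|^2\le\max_j\langle g_j,v\rangle^2+\tau^2\|v\|^2\qquad\text{for all }v. \tag{10}$$

To implement Step 4, we use the exchange procedure of Awerbuch and Kleinberg (2008). Start from $A=\tau I$. Replace a row by a candidate whenever this more than doubles $|\det A|$. All candidates have norm at most two, so there are at most $d\log(2/\tau)$ replacements. At termination, Cramer's rule shows that every candidate has coefficients in $[-2,2]$.

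We store only the $d$ row indices and the string from Lemma 11. The matrix $(n/\tau)A$ is integral, so Lemma 10 computes the required determinants. It also computes the cofactors of $A$, which proves assertion 3.

For assertion 1, let $v=Mu$ with $u\in B$, so that $Av=\mu u$. Every candidate $a$ satisfies $|\langle a,v\rangle|\le2\sqrt d\,\mu$. Taking $a=\tau e_i$ for each $i$ gives
$$\|v\|\le2d\mu/\tau\le n^{10}.$$
Taking $a=\hat g_j$ gives $|\langle g_j,v\rangle|\le2\sqrt d\,\mu+\tau\|v\|\le4d\mu$. By (10), $\|Hv\|\le5d\mu\le\rho^{-2}$. Lemma 9 now yields $\phi(\tilde c+v)\le5n^2+1\le n^3$.

For assertion 2, we have just shown that $\|M\|\le n^{10}$. Also $\|M^{-1}\|\le2\sqrt d/\mu\le n^{49}$. By Lemma 8, every candidate satisfies $|\langle a,z-c\rangle|\le n^{250}+\tau n^2R$. Consequently,
$$\|M^{-1}(z-\tilde c)\|\le\frac{\sqrt d}{\mu}\big(n^{250}+\tau n^2R\big)+n^{49}\le n^{298.5}+n^{299.5}+n^{49}\le n^{300}.\qquad∎$$

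**Proof of Proposition 4.** Let $u^*\in n^{300}B$ minimize $F$, and put $F^*=F(u^*)$. By (1), $-1\le F^*\le0$ and $F\le1$ on $B$.

*The radial transformation.* For $s>0$ let
$$G(y,s)=sF(y/s)-2s+1.$$
This function is jointly convex. Since $F(0)=0$, the term $sF(y/s)$ is nonincreasing in $s$, so $G$ decreases in $s$ with slope at most $-2$. Moreover, $G(y,1/3)\ge0$ and $G(y,1+\|y\|)\le0$. Hence $G(y,\cdot)$ has a unique zero $\Gamma(y)\in[1/3,1+\|y\|]$, and
$$\Gamma(y)\le s\iff F(y/s)\le2-1/s. \tag{11}$$
The epigraph of $\Gamma$ is $\{G\le0\}$, so $\Gamma$ is convex. A convex function on $\mathbb R^d$ bounded above by $1+\|y\|$ is $1$-Lipschitz. By (11), the minimum of $\Gamma$ is
$$s^*=1/(2-F^*)\in[1/3,1/2],$$
and $\Gamma(su^*)\le s$ for every $s\ge s^*$.

We evaluate $\Gamma(y)$ by bisection in $s$, comparing a weak $\delta$-evaluation of $F$ at a rounding of $y/s$ with $2-1/s$. This threshold is below two, so truncation at three is harmless. The comparison certifies either $G(y',s)\le s\delta$ or $G(y',s)\ge-s\delta$, for some $y'$ with $\|y'-y\|\le2s\delta$. Accordingly, it certifies $\Gamma(y)\le s+3s\delta$ or $\Gamma(y)\ge s-3s\delta$. At short vectors, any inverse-polynomial accuracy therefore takes $O(\log n)$ weak evaluations of inverse-polynomial accuracy.

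*The new coordinates.* Apply Proposition 3 to $\phi(p)=n^5\Gamma(n^{-5}p)$. The two points
$$z_0=n^5s^*u^*,\qquad z_1=n^5(s^*+4n^{-2})u^*$$
lie in $RB$. The first minimizes $\phi$, and $\phi(z_1)\le\min\phi+4n^3$. Since the algorithm does not depend on $z$, it is likely that the conclusions hold for both points.

By assertion 1, $\Gamma(n^{-5}\tilde c)\in[s^*,s^*+n^{-2}]$. Estimate this value within $n^{-2}$ and add $2n^{-2}$. This gives an $O(\log n)$-bit number $s\in[s^*+n^{-2},s^*+4n^{-2}]$. Append $\tilde c$ and $s$ to the record, and define
$$Su=\frac{\tilde c+Mu}{n^5s}.$$
For $u\in B$, assertion 1 gives $\Gamma(s\,Su)\le s$. By (11),
$$F(Su)-F^*\le\frac1{s^*}-\frac1s\le36n^{-2}\le\frac1n.$$
The point $n^5su^*$ lies between $z_0$ and $z_1$. Assertion 2 and convexity of the norm therefore give
$$\|S^{-1}u^*\|=\|M^{-1}(n^5su^*-\tilde c)\|\le n^{300}.$$
This proves (1) for the new function. The size bounds and the recovery of the coefficients follow from Proposition 3. ∎

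**Proof of Theorem 5.** Subtracting $f(0)$ at most doubles the number of evaluations and their error, so assume $f(0)=0$.

*Extension to $\mathbb R^d$.* The function $(x,s)\mapsto sf(x/s)+3(s-1)$ is convex on $\{s\ge\max(1,\|x\|)\}$. It increases in $s$, because $s\mapsto sf(x/s)$ is $2$-Lipschitz there. Its minimum over $s$ is thus the convex function
$$\tilde f(x)=s_xf(x/s_x)+3(s_x-1),\qquad s_x=\max(1,\|x\|).$$
This function extends $f$ and satisfies $\tilde f(x)\ge f(x/s_x)$. In particular, $\min\tilde f=\min_Bf$, and $F_0=\tilde f/2$ is normalized.

*The stages.* Let $\log n=\lceil K_1\sqrt{L\ell}\,\rceil$ for a large absolute constant $K_1$, and let $m=\lceil\log(8/\varepsilon)/\log n\rceil$. Since $\ell\le2L$,
$$n\ge(dL)^{K_1/2},\qquad (m+1)\log n=O(L).$$
For $k=1,\dots,m$, apply Proposition 4 to $F_{k-1}$ to obtain $S_k$, and set
$$P_k=S_1\circ\cdots\circ S_k,\qquad F_k(u)=n^k\big(F_0(P_ku)-F_0(P_k0)\big).$$
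All stages succeed with probability $1-O(m/n)\ge1/2$. In that case every $F_k$ is normalized, so
$$F_0(P_ku)\le\min F_0+n^{-k}\qquad\text{for all }u\in B. \tag{12}$$

*Evaluating $F_k$.* Put $\delta=n^{-K'}/4$. Fix an absolute constant $\gamma$ such that $n^\gamma/2$ bounds $\|S_i0\|$ and the Lipschitz constants of $S_i$ and $S_i^{-1}$ for all $i$.

Given a short vector $u$, set $u_k=u$. For $i=k,\dots,1$, compute $u_{i-1}$ within $\delta n^{-\gamma(k-i+1)}$ of $S_iu_i$, and then discard $u_i$. The coefficients of $S_i$ are recovered one at a time, by recursive weak evaluations of $F_{i-1}$. This recovery is exact, so the accuracy requested from $F_{i-1}$ is always $n^{-K'}$, however many digits $u_i$ has.

The $i$th rounding error, pulled back through $S_i\circ\cdots\circ S_k$, has norm at most $\delta\,2^{-(k-i+1)}$. Therefore
$$u_0=P_ku'\qquad\text{for some }u'\text{ with }\|u'-u\|\le\delta. \tag{13}$$

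At the end of stage $k$ we run this procedure once with $u=0$. By convexity, a normalized function satisfies $|F_k(u')|\le\|u'\|$ on $B$. So we obtain a multiple $a_k$ of $n^{-k}\delta$ that is within $2n^{-k}\delta$ of $F_0(P_k0)$. Put $a_0=0$. By (12), $|a_k-a_{k-1}|\le2n^{1-k}$, so this increment can be stored in $O(\log n)$ bits.

For general $u$, evaluate $F_0(u_0)$ within $n^{-k}\delta$, subtract $a_k$, multiply by $n^k$, and truncate at three. By (13), the result is a weak $n^{-K'}$-evaluation of $F_k$. Since $\|u_0\|\le n^{O(k+1)}$, it suffices to evaluate $f$ with error $n^{-O(m+1)}$. An $(\varepsilon/d)^{K_0}$-evaluation meets this requirement when $K_0$ is large enough.

*Memory.* The $m$ records occupy $O(md\log n)$ bits. Let $W_k$ be the additional space needed to evaluate $F_k$. While $S_i$ is being applied, the two vectors in use occupy $O((k-i+1)d\log n)$ bits. Recovering a coefficient takes $O(d\log n)+W_{i-1}$ bits. The final evaluation of $F_0$ takes $O((k+1)d\log n)$ bits. Thus, for an absolute constant $C$,
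$$W_k\le\max\Big\{C(k+1)d\log n,\ \max_{1\le i\le k}\big[C(k-i+1)d\log n+W_{i-1}\big]\Big\}.$$
Induction gives $W_k\le C(k+1)d\log n$. The total memory is $O((m+1)d\log n)=O(dL)$.

*Calls.* Let $Q_k$ be the number of calls to $f$ needed to evaluate $F_k$. Then
$$Q_k\le2+(d\log n)^{O(1)}\sum_{i<k}Q_i,$$
so $Q_k\le(d\log n)^{O(k+1)}$. Each stage uses $n^{O(1)}$ evaluations. The total is
$$n^{O(1)}(d\log n)^{O(m)}=2^{O(\log n+m\ell)}=2^{O(\sqrt{L\ell})}.$$

*Output.* Compute the point $u_0$ in (13) for $k=m$ and $u=0$. By (12), $\tilde f(u_0)\le\min_Bf+\varepsilon/4$. Dividing $u_0$ by $\max(1,\|u_0\|)$ and rounding toward zero gives an $\varepsilon/2$-minimizer in $B$.

A run that exceeds a budget or meets an undefined operation returns $0$. Perform $\lceil\log(1/\varepsilon)\rceil$ runs with fresh randomness. Keep the best output, comparing values with error at most $\varepsilon/4$. With probability at least $1-\varepsilon$ some run succeeds, and the retained point is then an $\varepsilon$-minimizer. ∎

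**Proof of Theorem 6.** For $x\in B$, the function $y\mapsto(\langle y,x\rangle-h(y))/2$ is convex and $1$-Lipschitz, and it maps $B$ into $[-1,1]$. Each of its values costs one LMO call. By (2), its minimum over $B$ is $-\operatorname{dist}(x,\mathcal C)/2$.

Theorem 5 with accuracy $\varepsilon'=(\varepsilon/d)^{K_2}$ therefore computes $\operatorname{dist}(x,\mathcal C)$ within $3\varepsilon'$, with failure probability at most $\varepsilon'$. For any constant $K_2$, this takes $O(dL)$ bits and $2^{O(\sqrt{L\ell})}$ LMO calls.

Now apply Theorem 5 with accuracy $\varepsilon/5$ to $(f+2\operatorname{dist}(\cdot,\mathcal C))/5$, using this subroutine for the distances. The outer algorithm makes at most $2^{O(L)}$ evaluations. For $K_2$ large enough, all of them have the required accuracy with probability at least $1-\varepsilon/2$. Memory adds and calls multiply, which gives the stated bounds.

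Write $f^*=\min_{\mathcal C}f$. With probability at least $1-\varepsilon$, the output satisfies
$$f(x)+2\operatorname{dist}(x,\mathcal C)\le f^*+\varepsilon.$$
Since $f(x)\ge f^*-\operatorname{dist}(x,\mathcal C)$, both inequalities in (3) follow.

Finally, suppose $x^\circ+rB\subseteq\mathcal C$. Put $\lambda=\varepsilon/3$ and run the algorithm with accuracy $r\lambda$. Its output has the form $x=v+e$ with $v\in\mathcal C$ and $\|e\|\le r\lambda$. Hence
$$x'=\frac{x+\lambda x^\circ}{1+\lambda}=\frac{v+\lambda(x^\circ+e/\lambda)}{1+\lambda}\in\mathcal C.$$
Since $\|x'-x\|\le2\lambda$ and $r\le1$, we have $f(x')\le f^*+\varepsilon$. ∎

**Proof of Corollary 7.** For $\varepsilon=T^{-a}$ and $T\ge d$,
$$L\le(a+1)\log T,\qquad \ell\le\log d+\log\big((a+1)\log T\big).$$
The first inequality gives the memory bound. By the second, $\ell/\log T\to0$ as $C_a\to\infty$, uniformly over $d\ge2$ and $T\ge d^{C_a}$. For $C_a$ large enough, the exponent $O(\sqrt{L\ell})$ in Theorem 6 is therefore at most $\log T$. ∎
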